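\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}

\usepackage{bm}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\newcommand{\res}{\bm{\Delta}}

\begin{document}

\title{A short derivation of the minimum Mahalanobis distance
for data sets with missing correlation information}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When a model is compared with several published measurements, each
measurement usually comes with a covariance matrix, while the
correlations between them are unknown. Koch showed that the smallest
Mahalanobis distance allowed by this information equals the largest
distance among the single measurements. His proof combines a change of
variables, an evaluation of principal minors, and a recursion over the
measurements. This paper gives a proof of a few lines that needs only
the Cauchy--Schwarz inequality. It writes down a minimising covariance
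in one step, as a single shared uncertainty plus independent
remainders. The same argument covers tied distances and singular
covariances.
\end{abstract}

\maketitle

\section{Introduction}

The agreement between normally distributed data $\bm{x}$ and a
prediction $\bm\mu$ is commonly measured by the Mahalanobis distance
(M-distance), which depends on the whole covariance matrix $S$. If the
data are collected from separate publications, only the diagonal blocks
of $S$ are at hand. One can then give the model the benefit of the
doubt and choose the missing blocks to make the distance as small as
possible.

Koch introduced this ``fitted'' test statistic for blocks of size one
in \cite{Koch2021}. The central theorem of \cite{Koch2024}, Eqs.~(4)
and (5) there, evaluates it for arbitrary blocks: the minimum is the
largest blockwise M-distance. That proof sorts the blocks, decorrelates
the last one from the rest, and solves for its cross-covariances. Most
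of the work then goes into showing that the result is a valid
covariance. This takes Sylvester's criterion, determinants of
partitioned matrices, the matrix determinant lemma, and a recursion
through the remaining blocks. We know of no other proof for a general
number of blocks.

In \autoref{sec:proof} we choose a different minimiser, whose validity
can be checked one block at a time. That section contains the complete
proof. In \autoref{sec:ties} we look more closely at the degenerate
cases, and in \autoref{sec:example} we compare the two minimisers on
neutrino data. Lastly, \autoref{sec:coverage} recalls why the resulting
test is conservative.

Several ingredients have appeared before. The last block row and column
of our minimiser are those of \cite[Eq.~(13)]{Koch2024}, so for two
blocks the matrices agree and only the proofs differ. The lower bound
is standard. The fusion of two estimates with unknown correlation leads
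to a closely related picture, in which the possible error ellipsoids
fill out the intersection of the two known ones
\cite{Reinhardt2015,Trumpf2025}. In that setting, \cite{Ajgl2025}
illustrates the covering with a common noise of rank one, which is the
nearest precedent we know for our construction. Splitting a covariance
into a rank-one term and independent remainders is the familiar
one-factor model. What we add is the observation that one such
splitting handles all blocks at once and removes the determinants and
the recursion.

\section{Minimising the M-distance with one shared uncertainty}
\label{sec:proof}

Split the residual $\res=\bm{x}-\bm\mu$ into blocks
$\res_1,\dots,\res_N$ of any sizes $N_i$, with known positive definite
covariances $S_{ii}$. Label them so that the last of the block
distances
\begin{equation}
  D_i^2=\res_i^T S_{ii}^{-1}\res_i
\end{equation}
is a largest one. We assume $D_N>0$, since otherwise $\res=0$ and all
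distances vanish. A \emph{completion} is a symmetric positive
semi-definite matrix $S$ with the diagonal blocks $S_{ii}$. Its squared
M-distance is
\begin{equation}
  D^2(S)=\bm{u}^T\res=\bm{u}^TS\bm{u},
  \quad\text{where } S\bm{u}=\res .
  \label{eq:def}
\end{equation}
For invertible $S$ this is $\res^TS^{-1}\res$. For singular $S$ it is
the usual extension: any two solutions give
$\bm{u}^T\res=\bm{u}^TS\bm{u}'=\res^T\bm{u}'$, and we set
$D^2(S)=\infty$ if there is no solution.

The theorem states that
\begin{equation}
  \min_{\text{completions } S} D^2(S)=\max_i D_i^2=D_N^2 ,
  \label{eq:main}
\end{equation}
\emph{and that a positive definite completion attains the minimum if
$D_i<D_N$ for all $i<N$.}

Our one tool is the Cauchy--Schwarz inequality for the form
$\bm{v}^TS\bm{u}$. With $\bm{u}$ from \autoref{eq:def}, it reads
\begin{equation}
  (\bm{v}^T\res)^2\le D^2(S)\;\bm{v}^TS\bm{v}
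  \quad\text{for all }\bm{v}.
  \label{eq:cs}
\end{equation}

For the lower bound, let $\bm{w}$ have the last block
$\bm{w}_N=S_{NN}^{-1}\res_N$ and zeros elsewhere. Every completion
satisfies
\begin{equation}
  \bm{w}^TS\bm{w}=\bm{w}^T\res=D_N^2 .
  \label{eq:w}
\end{equation}
So either $D^2(S)=\infty$, or \autoref{eq:cs} with $\bm{v}=\bm{w}$
gives $D^2(S)\ge D_N^2$.

To attain the bound, take
\begin{align}
  \hat S&=\frac{\res\res^T}{D_N^2}+\diag(R_1,\dots,R_N),
  \label{eq:hat}\\
  R_i&=S_{ii}-\frac{\res_i\res_i^T}{D_N^2},
  \label{eq:R}
\end{align}
which has the required diagonal blocks. \autoref{eq:cs}, applied to
block $i$ alone, gives
\begin{equation}
  \bm{v}_i^TR_i\bm{v}_i\ge
  \Bigl(1-\frac{D_i^2}{D_N^2}\Bigr)\bm{v}_i^TS_{ii}\bm{v}_i\ge0 .
  \label{eq:pos}
\end{equation}
Both terms of $\hat S$ are thus positive semi-definite, and $\hat S$ is
a completion. By \autoref{eq:w} we have
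$R_N\bm{w}_N=\res_N-\res_N=0$ and $\hat S\bm{w}=\res$. Hence
$D^2(\hat S)=\bm{w}^T\res=D_N^2$.

Finally, suppose that $D_i<D_N$ for all $i<N$, and that
$\bm{v}^T\hat S\bm{v}=0$. Then \autoref{eq:pos} forces $\bm{v}_i=0$ for
$i<N$. This leaves $\bm{v}_N^TS_{NN}\bm{v}_N=0$, so $\bm{v}=0$.
Therefore $\hat S$ is positive definite, and the proof is complete.

\section{Presence of ties or singular blocks}
\label{sec:ties}

The proof above does not order the smaller block distances, and
$\hat S$ remains positive definite when some of them coincide. Only a
tie for the largest distance makes it singular. In that case all
minimisers are singular. Indeed, \autoref{eq:def} and \autoref{eq:w}
give
\begin{equation}
  D^2(S)-D_N^2=(\bm{u}-\bm{w})^TS(\bm{u}-\bm{w}),
\end{equation}
so a completion is a minimiser exactly when $S\bm{w}=\res$. A second
block of maximal distance supplies a second vector
$\bm{w}'\ne\bm{w}$ with the same property, and then
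$S(\bm{w}-\bm{w}')=0$.

If one admits only invertible covariances, the infimum is still
$D_N^2$. Replace $D_N^2$ in \autoref{eq:hat} and \autoref{eq:R} by any
$t>D_N^2$. All $R_i$ become positive definite, and so does the
resulting completion $S_t$. With $\bm{u}=S_t^{-1}\res$ we get
\begin{equation}
  D^2(S_t)=\bm{u}^TS_t\bm{u}\ge\frac{(\bm{u}^T\res)^2}{t}
  =\frac{\bigl(D^2(S_t)\bigr)^2}{t},
\end{equation}
that is, $D^2(S_t)\le t$.

The known blocks may also be singular, as happens for shape-only
measurements. Define their distances by \autoref{eq:def} and assume
that these are finite. The proof of \autoref{eq:main} is then
unchanged, with $\bm{w}_N$ any solution of $S_{NN}\bm{w}_N=\res_N$.

\section{Application to a neutrino model comparison}
\label{sec:example}

The first term of \autoref{eq:hat} describes one systematic uncertainty
that shifts all measurements along the observed residual. A pull of
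$D_N$ standard deviations on it explains the entire discrepancy.
\autoref{eq:pos} says that this uncertainty fits within the error
budget of every measurement.

All off-diagonal blocks of $\hat S$ share one denominator,
$\hat S_{ij}=\res_i\res_j^T/D_N^2$. The recursion of \cite{Koch2024}
leads instead to $\res_i\res_j^T/\max(D_i^2,D_j^2)$. To compare the
two, project block $i$ onto the fixed vector $S_{ii}^{-1}\res_i/D_i$.
The projections have unit variance, and under $\hat S$ their
correlations are $D_iD_j/D_N^2$.

For the Spectral Function model, \cite[Table~I]{Koch2024} lists
$D_i^2=13.91$, $17.03$ and $19.59$ for the T2K $\delta p_\mathrm{T}$,
MicroBooNE $\delta\alpha_\mathrm{T}$ and T2K $\delta\alpha_\mathrm{T}$
measurements. The minimum of $19.59$ is reached with the correlations
\begin{equation}
  \rho_{12}\approx0.79,\quad
  \rho_{13}\approx0.84,\quad
  \rho_{23}\approx0.93 .
\end{equation}
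The recursive construction has the same $\rho_{13}$ and $\rho_{23}$,
but $\rho_{12}\approx0.90$. This entry does not enter the condition
$S\bm{w}=\res$, which is why we were free to choose it so that
positivity is easy to see.

\section{Conservative coverage of the fitted test statistic}
\label{sec:coverage}

In \cite{Koch2024}, p-values are calculated as if the blocks were
independent. That this is conservative is a separate claim from
\autoref{eq:main}, and it is supported there by toy studies and by the
limit of full correlation. It amounts to
\begin{equation}
  P(D_i^2\le c_i\text{ for all }i)\ge\prod_iF_{\chi^2(N_i)}(c_i)
  \label{eq:coverage}
\end{equation}
for all thresholds $c_i\ge0$, where $\res\sim\mathcal{N}(0,V)$, the
true covariance $V$ is any completion, and $F_{\chi^2(N_i)}$ is the
chi-squared distribution function.

This inequality is known. It is a special case of the Gaussian
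correlation inequality \cite{Harge1999,Royen2014}, and it also follows
from a conditioning argument of the kind used by Khatri and
\v{S}id\'ak \cite{Khatri1967,Sidak1967}. We give that argument for
completeness, without any claim of novelty. It uses Pr\'ekopa's theorem
\cite{Prekopa1973}: integrating a log-concave function over some of its
variables gives a log-concave function of the others.

The standard normal vector $S_{NN}^{-1/2}\res_N$ has length $D_N$ and
an independent direction $\bm{n}$. By linear regression on this vector,
the other blocks of $\res$ can be written as $D_NB\bm{n}+L\bm{z}$. Here
$B$ and $L$ are fixed matrices, and $\bm{z}$ is standard normal and
independent of $\res_N$. The conditions on those blocks define a convex
set $K=-K$. For fixed $\bm{n}$, the probability
\begin{equation}
  P(rB\bm{n}+L\bm{z}\in K)
\end{equation}
is even in $r$. It is also log-concave in $r$, being the integral over
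$\bm{z}$ of a normal density times the indicator of a convex set of
pairs $(r,\bm{z})$. So it is non-increasing for $r\ge0$, and the same
holds for its average $h(r)$ over $\bm{n}$.

Two bounded non-increasing functions of one random variable have
non-negative covariance. The left side of \autoref{eq:coverage} is
therefore
\begin{equation}
  E\bigl[h(D_N)\,1_{D_N^2\le c_N}\bigr]
  \ge E[h(D_N)]\;F_{\chi^2(N_N)}(c_N).
\end{equation}
Since $E[h(D_N)]$ is the probability that the first $N-1$ conditions
hold, \autoref{eq:coverage} follows by induction on $N$.

\section{Conclusions}

The closed form of the fitted test statistic follows from two uses of
the Cauchy--Schwarz inequality. Applied to the full data, it shows that
no choice of correlations brings the M-distance below that of the worst
block. Applied to each block, it shows that there is room for one
shared uncertainty which attains this value. This proves Koch's theorem
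for any number and size of blocks, with an explicit minimiser that is
positive definite whenever any minimiser is.

\begin{thebibliography}{99}

\bibitem{Koch2021}
L.~Koch, Robust test statistics for data sets with missing correlation
information, Phys. Rev. D \textbf{103}, 113008 (2021),
arXiv:2102.06172.

\bibitem{Koch2024}
L.~Koch, Hypothesis tests and model parameter estimation on data sets
with missing correlation information (2024), arXiv:2410.22333.

\bibitem{Reinhardt2015}
M.~Reinhardt, B.~Noack, P.~O. Arambel, and U.~D. Hanebeck, Minimum
covariance bounds for the fusion under unknown correlations, IEEE
Signal Process. Lett. \textbf{22}, 1210 (2015).

\bibitem{Trumpf2025}
J.~Trumpf, B.~Zamani, and C.~Manzie, Conservative fusion of unbiased
partial state estimates: CI is optimal (2025), arXiv:2507.16216.

\bibitem{Ajgl2025}
J.~Ajgl and O.~Straka, Dual approach to inverse covariance intersection
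fusion (2025), arXiv:2506.05955.

\bibitem{Harge1999}
G.~Harg\'e, A particular case of correlation inequality for the
Gaussian measure, Ann. Probab. \textbf{27}, 1939 (1999).

\bibitem{Royen2014}
T.~Royen, A simple proof of the Gaussian correlation conjecture
extended to multivariate gamma distributions (2014), arXiv:1408.1028.

\bibitem{Khatri1967}
C.~G. Khatri, On certain inequalities for normal distributions and
their applications to simultaneous confidence bounds, Ann. Math.
Statist. \textbf{38}, 1853 (1967).

\bibitem{Sidak1967}
Z.~\v{S}id\'ak, Rectangular confidence regions for the means of
multivariate normal distributions, J. Am. Stat. Assoc. \textbf{62},
626 (1967).

\bibitem{Prekopa1973}
A.~Pr\'ekopa, On logarithmic concave measures and functions, Acta Sci.
Math. (Szeged) \textbf{34}, 335 (1973).

\end{thebibliography}

\end{document}
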